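# AVERAGE COVERAGE OF MONOTONIZED CONFIDENCE INTERVALS FOR FUNCTIONAL/LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Pointwise confidence intervals for a monotone mean function have been observed to cover better, on average over time, when they are recentered at the monotone rearrangement of a local linear estimator. We study their average coverage uniformly over smooth nondecreasing means, for an undersmoothed estimator whose rearrangement step adds negligible smoothing. For sparse data with constant asymptotic variance and a nominal level of at least 75%, the worst-case average coverage converges to $\exp\{-2\sum_{k\ge1}k^{-1}\Phi(-z\sqrt k)\}$, where $z$ is the critical value. This is always below the nominal level, and equals 94.83% for 95% intervals. The least favorable mean is derived from the stationary law of a soft-thresholded random walk. For sparse, dense, and ultra-dense data with constant asymptotic variance and any correlation structure, we obtain a lower bound of 94.09%. It follows from a Stein-type inequality for the order statistics of a Gaussian vector. If the variance depends strongly on time, the average coverage can be arbitrarily close to zero.

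*Key words and phrases:* Average coverage, monotone rearrangement, order statistics, sparse and dense functional/longitudinal data, Sparre Andersen identity, Stein's identity.

## 1. Introduction

Our question comes from the analysis of gray matter volume by Chen, Gao, Fu and Zhu (2019). Because the volume is expected to decline with age, they monotonized a local linear estimator by the method of Dette, Neumeyer and Pilz (2006). They then moved the usual pointwise confidence intervals to the new center and kept their widths. In all twelve of their simulation settings, this raised the coverage averaged over time from below 95% to above 95%, and their Remark 6 suggests that such a gain may be expected. We ask whether recentering can lower the average coverage, and by how much.

Suppose that subject $i$ is observed at $n_i$ times in $[0,1]$, with

$$y_{ij}=m(s_{ij})+\eta_i(s_{ij})+\sigma(s_{ij})\varepsilon_{ij},\qquad j=1,\dots,n_i;\ i=1,\dots,n. \tag{1.1}$$

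Here $m$ is nondecreasing, $\eta_i$ is a centered trajectory with covariance function $\gamma$, and $\varepsilon_{ij}$ is a standardized error. The times have density $f$.

Kim and Zhao (2012) and Zhang and Wang (2016) developed unconstrained inference for (1.1) from sparse to dense designs. For a fixed $m$ with positive derivative, Chen et al. (2019) showed that monotonization leaves the limit law unchanged, so that theory cannot distinguish the two intervals. Anevski and Fougères (2019) obtained further pointwise limits for rearrangements. Dette, Kroll and Volgushev (2026) treated an exactly flat target in density and copula estimation, where a nonnegligible centering term appears. None of these results is uniform over monotone targets.

The closest general guarantee is that of Chernozhukov, Fernández-Val and Galichon (2009). They showed that rearranging a *simultaneous* band preserves its coverage and, following Lorentz (1953), that rearrangement reduces convex losses. Average coverage (Wahba (1983); Nychka (1988)) corresponds to a nonconvex loss. For Gaussian errors with constant variance, the convex-loss inequality guarantees only 87.3% for a nominal 95% interval. Bahmani (2022) gave intervals for a single ranked Gaussian mean, which is a different criterion.

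This study makes three contributions, all under the bandwidth conditions in the Appendix. First, for sparse data with constant asymptotic variance and nominal levels of at least 75%, we find the exact worst-case average coverage. Second, we prove a slightly smaller lower bound that holds for all sampling densities and correlation structures, with an explicit correction for unequal variances. Third, we show that some such correction is necessary. The first two results rest on inequalities for sorted Gaussian observations that, to our knowledge, are new.

Section 2 defines the intervals and states the results. Section 3 evaluates the constants, and Section 4 discusses what remains open. The assumptions are listed in the Appendix, and the lemmas and proofs are in the Supplementary Material.

## 2. Estimation Procedure and Theory

### 2.1. Monotonized confidence intervals

Let $K_h(u)=K(u/h)/h$, and let $\omega_i>0$ satisfy $\sum_in_i\omega_i=1$. This includes equal weight per observation (OBS) and per subject (SUBJ). The local linear estimator $\widehat m(s)$ is the intercept that minimizes

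$$\sum_i\omega_i\sum_j\{y_{ij}-\beta_0-\beta_1(s_{ij}-s)\}^2K_h(s_{ij}-s).$$

The monotone estimator $\widehat m_I$ is the generalized inverse of

$$t\mapsto \frac1{Nh_d}\sum_{l=1}^N\int_{-\infty}^tK_d\Big(\frac{\widehat m(l/N)-u}{h_d}\Big)du .$$

The standard error $U_n(s)$ is given by

$$U_n^2(s)=\frac{\sum_i\big[\omega_i\sum_j\{y_{ij}-\widehat m(s_{ij})\}K_h(s_{ij}-s)\big]^2}{\big\{\sum_i\omega_i\sum_jK_h(s_{ij}-s)\big\}^2}.$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha/2)$. We study

$$\mathrm{AC}_n(m)=\int_0^1P_m\{|\widehat m_I(s)-m(s)|\le zU_n(s)\}\,ds$$

over the class $\mathcal M=\{m\in C^2[0,1]:0\le\dot m\le L,\ |\ddot m|\le L\}$, for a fixed $L>0$.

### 2.2. Theoretical results

The asymptotic variance of $\widehat m(s)$ is

$$\Gamma(s)=\frac{\sum_i\omega_i^2n_i}{h}\,\|K\|_2^2\,\frac{\gamma(s,s)+\sigma^2(s)}{f(s)}+\sum_i\omega_i^2n_i(n_i-1)\gamma(s,s).$$

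Put $v_n=\max_s\Gamma^{1/2}(s)$ and $\kappa=\liminf_n\min_s\Gamma^{1/2}(s)/v_n$. We call the design *sparse* if $h\sum_i\omega_i^2n_i^2/\sum_i\omega_i^2n_i\to0$. Define

$$c(z)=\exp\Big\{-2\sum_{k=1}^\infty\frac{\Phi(-z\sqrt k)}{k}\Big\},\qquad c_0(z)=\frac{z\{2\Phi(z)-1\}}{z\{2\Phi(z)-1\}+2\phi(z)}.$$

**Theorem 1.** *Suppose that Assumptions (A)–(C) hold, the design is sparse, $\{\gamma(s,s)+\sigma^2(s)\}/f(s)$ is constant, and $\alpha\le1/4$. Then*

$$\lim_{n\to\infty}\inf_{m\in\mathcal M}\mathrm{AC}_n(m)=c(z)<1-\alpha .$$

*The infimum may be restricted to means with $\dot m>0$.*

**Remark 1.** The least favorable means vary on the scale $v_n$, so they are invisible to asymptotics with $m$ fixed. They are nearly flat on a fraction $c(z)$ of the time axis, and bend away at both ends.

**Theorem 2.** *Suppose that Assumptions (A)–(C) hold. For any design and any $z>0$,*

$$\liminf_{n\to\infty}\inf_{m\in\mathcal M}\mathrm{AC}_n(m)\ge c_0(\kappa z).$$

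*If $U_n(s)$ is replaced by $v_n$, the bound is $c_0(z)$.*

**Remark 2.** We have $\kappa=1$ whenever $\gamma(s,s)$ and $\{\gamma(s,s)+\sigma^2(s)\}/f(s)$ are constant. The correlations of $\eta_i$ are unrestricted, and the bound is the same for OBS and SUBJ.

The dependence on $\kappa$ cannot be removed.

**Proposition 1.** *For any $z,\epsilon>0$, there is a model satisfying Assumption (B), with $f\equiv1$, such that $\limsup_n\mathrm{AC}_n(0)\le2\epsilon$ for every sparse design satisfying (A) and (C).*

### 2.3. Two inequalities for sorting

Write $Q_X$ for the quantile function of $X$. Theorem 1 rests on the following result.

**Theorem 3.** *Let $z\ge1.14$ and $Z\sim N(0,1)$. Taking the infimum over integrable $X$ independent of $Z$,*

$$\inf_X\ \mathrm{Leb}\{u\in(0,1):|Q_{X+Z}(u)-Q_X(u)|\le z\}=c(z).$$

Theorem 2 rests on an inequality that holds in every finite dimension.

**Theorem 4.** *Let $x_1\le\dots\le x_k$, and let $(Z_1,\dots,Z_k)$ be centered Gaussian with variances at most one and arbitrary correlations. Put $Y_j=x_j+Z_j$ and $D_i=Y_{(i)}-x_i$, where $Y_{(1)}\le\dots\le Y_{(k)}$. For every nondecreasing $g\in C^1(\mathbb R)$ with bounded derivative,*

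$$\sum_iE\{D_ig(D_i)\}\le\sum_iE\,\dot g(D_i). \tag{2.1}$$

*Moreover, $k^{-1}\sum_iP(|D_i|\le z)\ge c_0(z)$ for all $z>0$.*

**Remark 3.** Before sorting, and with unit variances, (2.1) is Stein's identity. After sorting, an individual $D_i$ can be far from zero with high probability, so the sum over $i$ is essential.

## 3. Numerical Values

Table 1 evaluates the formulas. Its first row is what the convex-loss inequality gives, namely $2\Phi(t)-1$, where $\phi(t)/\Phi(-t)=z$.

Table 1. Worst-case average coverage (%) under constant asymptotic variance.

| Nominal level | 90 | 95 | 99 |
|---|---|---|---|
| Bound from convex losses | 74.9 | 87.3 | 97.4 |
| Bound $c_0(z)$, all designs | 87.77 | 94.09 | 98.88 |
| Exact value $c(z)$, sparse designs | 89.42 | 94.83 | 98.99 |

To restore 95% average coverage, it is enough to replace 1.96 by 1.974 in the setting of Theorem 1. In the setting of Theorem 2 with $\kappa=1$, the value 2.03 is enough. As $\alpha\to0$, we have $\{1-c_0(z)\}/\alpha\to1$, whereas the corresponding ratio for the first row tends to $e$.

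## 4. Discussion

Recentering does not always improve average coverage. When the variance is constant, however, the possible loss is small. When the variance changes substantially over time, sorting can move large errors to locations with narrow intervals, and a common width is safer.

We have not found the exact worst case for dense and ultra-dense data. For $z\ge1.14$, the best constant in the coverage bound of Theorem 4 lies between $c_0(z)$ and $c(z)$. The upper value follows from Theorem 3 by taking independent coordinates and $k\to\infty$. Whether correlation can make matters worse than independence is open.

## Appendix

### Assumptions

**(A) Kernel functions.** $K$ and $K_d$ are symmetric probability densities that vanish outside $[-1,1]$, and $K$ is Lipschitz on $\mathbb R$.

**(B) Time points and errors.** The families $\{s_{ij}\}$, $\{\eta_i\}$, and $\{\varepsilon_{ij}\}$ are each i.i.d. and are mutually independent. The functions $f$, $\gamma$, and $\sigma$ are continuous, with $f>0$ and $\gamma(s,s)>0$ on $[0,1]$. Also, $\sup_sE\eta_i^4(s)<\infty$ and $E\varepsilon_{ij}^4<\infty$.

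**(C) Bandwidths and weights.** The $n_i$ and $\omega_i$ are nonrandom. With $V_i=\omega_i^2(n_i/h+n_i^2)$ and $V=\sum_iV_i$,

$$h\to0,\quad h^4=o(V),\quad V=o(h),\quad \max_iV_i=o(h^2V),\quad h_d^2=o(V),\quad Nh^2\ge1 .$$

Under (B), $\Gamma(s)\asymp V$ uniformly in $s$, so $h^4=o(V)$ means undersmoothing. If all $n_i$ are equal, the third and fourth conditions follow from $nh^2\to\infty$. The choice $h_d=h^3/4$ in the simulations of Chen et al. (2019) is allowed here, although their theory uses a larger $h_d$.

## Supplementary Material

Let $U$ be uniform on $[0,1]$, and let $g^*=Q_{g(U)}$ be the increasing rearrangement of $g$. The letter $C$ denotes a varying constant. We repeatedly use the contraction (Lorentz (1953))

$$\|Q_X-Q_Y\|_p\le\|X-Y\|_{L^p},\qquad 1\le p\le\infty, \tag{S.1}$$

which holds for any coupling of $X$ and $Y$.

### S1. Reduction to a Gaussian model

Put $x=m/v_n$. Let $G(t)=\|K\|_2^{-1}\int K(t-u)\,d\mathbb B(u)$, where $\mathbb B$ is a two-sided Brownian motion. The process $G$ is continuous, stationary, and ergodic, with unit variance. Let $\varsigma^2(s)$ be $\{\gamma(s,s)+\sigma^2(s)\}/f(s)$ divided by its maximum.

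**Lemma 1.** *Under (A)–(C), the following hold uniformly over $m\in\mathcal M$.*

*(a) There are centered, mean-square continuous Gaussian processes $G_n$, free of $m$, with $\limsup_n\sup_s\operatorname{var}G_n(s)\le1$, such that*

$$E\int_0^1\psi\Big(s,\frac{\widehat m_I(s)-m(s)}{v_n}\Big)ds-E\int_0^1\psi\{s,(x+G_n)^*(s)-x(s)\}\,ds\to0$$

*for every bounded measurable $\psi$ that is uniformly Lipschitz in its second argument. For sparse designs, one may take $G_n(s)=\varsigma(s)G(s/h)$.*

*(b) For each $s\in(0,1)$, $U_n^2(s)/\Gamma(s)\to1$ in probability.*

*Proof.* **Linearization.** Let $e_{ij}=y_{ij}-m(s_{ij})$ and

$$R_q(s)=\sum_i\omega_i\sum_jK_h(s_{ij}-s)\Big(\frac{s_{ij}-s}h\Big)^qe_{ij}.$$

Define $S_q$ in the same way, with $e_{ij}$ replaced by one. For $q\le2$, the variances of $R_q(s)$ and $S_q(s)$ are at most $CV$, and those of their derivatives are at most $CV/h^2$. Since $\|g\|_\infty^2\le\|g\|_2^2+2\|g\|_2\|\dot g\|_2$,

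$$E\|R_q\|_\infty^2+E\|S_q-ES_q\|_\infty^2\le CV/h\to0 .$$

Also, $ES_q(s)=f(s)\int_{-s/h}^{(1-s)/h}u^qK(u)du+o(1)$ uniformly in $s$. Thus $S_0S_2-S_1^2$ is bounded away from zero with probability tending to one, and Taylor's formula gives

$$\widehat m-m=\frac{S_2R_0-S_1R_1}{S_0S_2-S_1^2}+O_p(h^2)$$

uniformly in $s$. In particular, $\|\widehat m-m\|_\infty=o_p(1)$. On $[h,1-h]$, the coefficients of $R_0$ and $R_1$ tend uniformly to $1/f$ and $0$ in probability.

Let $\bar s=\lceil Ns\rceil/N$ and $\widehat m_N(s)=\widehat m(\bar s)$. We have $|m(\bar s)-m(s)|\le Lh^2$ and $E\{R_0(\bar s)-R_0(s)\}^2\le CV/(Nh)^2$. Hence $\|\widehat m_N-m-R_0/f\|_2=o_p(v_n)$. The estimator $\widehat m_I$ is the quantile function of $\widehat m_N(U)$ plus a variable bounded by $h_d$. By (S.1), we may therefore replace $\widehat m_I/v_n$ by $(x+\xi/f)^*$, where

$$\xi=\sum_i\xi_i,\qquad \xi_i(s)=v_n^{-1}\omega_i\sum_jK_h(s_{ij}-s)e_{ij}.$$

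**Gaussian replacement.** Let $\xi_i'$ be independent centered Gaussian processes with the covariances of the $\xi_i$, and put $G_n=\sum_i\xi_i'/f$. Direct calculation gives $\operatorname{var}G_n(s)\le\Gamma(s)/v_n^2+o(1)$ uniformly, with equality on $[h,1-h]$.

The number of pairs $(j,l)$ with $|s_{ij}-s_{il}|\le2h$ has second moment at most $C(n_i+n_i^2h)^2$. It follows that $E\|\xi_i\|_2^4\le C(V_i/V)^2$. The same bound holds for $\xi_i'$, by Gaussianity.

By (S.1), the functional $\Lambda(g)=\int\psi\{s,(x+g/f)^*(s)-x(s)\}ds$ is Lipschitz on $L^2$, uniformly in $x$. Fix $\epsilon>0$, and project onto the step functions with $d=\lceil1/(\epsilon h)\rceil$ equal cells. By the bound on $\dot R_0$, this changes $\xi$ and $\sum_i\xi'_i$ by at most $C\epsilon$ in root mean square norm. On that space, convolve $\Lambda$ with $N(0,\epsilon^2I/d)$. This changes $\Lambda$ by at most $C\epsilon$ and bounds its third derivatives by $Cd/\epsilon^2$. Lindeberg's replacement of each $\xi_i$ by $\xi_i'$ then costs at most

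$$Cd\epsilon^{-2}\sum_i(V_i/V)^{3/2}\le C\epsilon^{-3}h^{-1}(\max_iV_i/V)^{1/2}\to0 .$$

Letting $\epsilon\to0$ proves the first part of (a).

For sparse designs, the covariance kernel of $\xi$ is

$$v_n^{-2}\sum_i\omega_i^2n_i\int_0^1K_h(u-s)K_h(u-t)\{\gamma(u,u)+\sigma^2(u)\}f(u)\,du$$

plus a nonnegative definite kernel with trace $o(1)$. Represent the first part as a Wiener integral. Uniform continuity then couples $G_n$ with $\varsigma(\cdot)G(\cdot/h)$, with mean square $L^2$ distance $o(1)$.

**Standard error.** Replacing the residuals by $e_{ij}$ changes $S_0U_n$ by at most

$$\|\widehat m-m\|_\infty\Big[\sum_i\Big\{\omega_i\sum_jK_h(s_{ij}-s)\Big\}^2\Big]^{1/2}=o_p(v_n).$$

The sum $\sum_i\xi_i^2(s)$ has mean $f^2(s)\Gamma(s)/v_n^2+o(1)$. Its variance is at most

$$CV^{-2}\sum_i\omega_i^4(n_ih^{-3}+n_i^4)\le C\max_iV_i/(hV)\to0.$$

Since $S_0(s)\to f(s)$ in probability, (b) follows. ∎

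### S2. Proof of Theorem 3

Let $T_z(y)=\operatorname{sign}(y)(|y|-z)_+$. Consider the chain $X_k=T_z(X_{k-1}+Z_k)$, with i.i.d. standard normal $Z_k$. Put $\tau=\min\{k\ge1:X_k=0\}$ and $u(x)=E_x\tau$.

**Lemma 2.** *For $z>0$, $u(0)=1/c(z)$. The chain has an integrable stationary law with mass $c(z)$ at zero, and $c(z)<2\Phi(z)-1$.*

*Proof.* We separate the steps according to the sign of their endpoints, an idea used for ordinary random walks by Bertoin (1993). Start at zero. On $\{\tau>k\}$, we have $X_l-X_{l-1}=Z_l-z\operatorname{sign}(X_l)$ for $l\le k$. Let $A_1^+,\dots,A_p^+$ be the partial sums of the increments that end above zero. Let $A_1^-,\dots,A_q^-$ be those of the increments that end below zero, so that $p+q=k$. Set $A_0^\pm=0$.

Each $X_l$ is the sum of the current $A^+$ and the current $A^-$. By induction, $A_1^+,\dots,A_p^+$ are positive and $A_1^-,\dots,A_q^-$ are negative.

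Conversely, outside a null set, two sequences with these signs arise from exactly one interleaving. The last step belongs to the first sequence if $A_p^++A_q^->0$, and to the second otherwise. Continuing backward determines the interleaving, and the result is a path of the chain.

Permuting the $Z_l$ preserves their law. Using also their symmetry,

$$P_0(\tau>k)=\sum_{p+q=k}r_pr_q,\qquad r_p=P(Z_1+\dots+Z_l>lz\text{ for all }l\le p),\quad r_0=1.$$

Sparre Andersen's identity (Feller (1971), Section XII.7) states that

$$\sum_{p\ge0}r_p=\exp\Big\{\sum_{k\ge1}k^{-1}P(Z_1+\dots+Z_k>kz)\Big\}.$$

Hence $u(0)=1/c(z)$.

The stationary law is $\sum_{k\ge0}P_0(X_k\in\cdot\,,\tau>k)/u(0)$. It is integrable by the Cauchy–Schwarz inequality, because $r_p\le e^{-pz^2/2}$ and $|X_k|\le\sum_{l\le k}|Z_l|$. If $X$ has this law, then $c(z)=P(|X+Z|\le z)<P(|Z|\le z)$, since $X$ is not identically zero. ∎

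Define $H(x)=u(x)/u(0)-1$ and $w(y)=1\{|y|>z\}\{1+H(|y|-z)\}$.

**Lemma 3.** *Let $z\ge1.14$. Then $H$ is even, nondecreasing in $|x|$, and of at most linear growth. Moreover,*

$$Ew(x+Z)=H(x)+1-c(z), \tag{S.2}$$

$$H(s)+H(t)\le H(s+t+2z)\qquad(s,t\ge0). \tag{S.3}$$

*Proof.* Evenness is clear. Monotonicity holds because $|x+Z|$ is stochastically increasing in $|x|$. Conditioning on the first step gives (S.2).

For $x\ge0$ and $Y=x+Z$, we have $E_x|X_1|=x-z+\rho(x)$, where

$$\rho(x)=E[(z-Y)1\{|Y|\le z\}]+2E[|Y|1\{Y<-z\}]\ge0 .$$

The density of $Y$ is $\phi(y)e^{xy-x^2/2}$. Consequently,

$$E[Y1\{|Y|\le z\}]\ge0,\qquad E[|Y|1\{Y<-z\}]\le e^{-x^2/2}\phi(z),\qquad P(|Y|\le z)\ge e^{-x^2/2}\{2\Phi(z)-1\}.$$

For $z\ge1.14$, we have $4\phi(z)\le z\{2\Phi(z)-1\}$. Therefore $\rho(x)\le(3z/2)P_x(X_1=0)$. Optional stopping gives

$$zE_x(\tau\wedge l)+E_x|X_{\tau\wedge l}|=x+E_x\sum_{k<\tau\wedge l}\rho(|X_k|),$$

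and the last expectation lies between $0$ and $(3z/2)P_x(\tau\le l)$. Thus $u(x)\le x/z+3/2$.

The variables $|X_{\tau\wedge l}|$ tend to zero and are dominated by $x+\sum_{k\le\tau}|Z_k|$, which is integrable. Hence also $u(x)\ge x/z$. It follows that

$$u(s)+u(t)\le(s+t)/z+3\le u(s+t+2z)+u(0),$$

which is (S.3). ∎

*Proof of Theorem 3.* **Upper bound.** Let $X$ have the stationary law for a threshold $z_1>z$. Then $Q_X=T_{z_1}\circ Q_{X+Z}$, so

$$|Q_{X+Z}-Q_X|=z_1\quad\text{on a set of measure }1-c(z_1). \tag{S.4}$$

Letting $z_1\downarrow z$ shows that the infimum is at most $c(z)$.

**Lower bound.** By (S.1) and the portmanteau theorem, it suffices to treat $X$ with finite support. Let $Y=X+Z$ have distribution function $F_Y$. Then $T=Q_X\circ F_Y$ is a nondecreasing, left-continuous step function, and $T(Y)$ has the law of $X$. With $D(y)=y-T(y)$, we must show that $P\{|D(Y)|>z\}\le1-c(z)$.

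The sets $B_\pm=\{\pm D>z\}$ are finite unions of intervals. The function $D$ increases with slope one between downward jumps. Therefore $D=z$ at the left endpoint of each component of $B_+$, and $D=-z$ at the right endpoint of each component of $B_-$.

List all components from left to right. Call the union of a maximal string of components of the same sign a *run*. Positive and negative runs alternate. A positive run starts at least $2z$ after the preceding negative run ends.

For a bounded finite union of intervals $E$, consider all ways of grouping its components into strings of consecutive components. Charge $1+H(\text{diameter})$ for each string. Let $\Theta(E)$ be the least total charge, with $\Theta(\emptyset)=0$. Define

$$W(y)=\sum_{\mathcal P}\Theta\{\mathcal P\cap(-\infty,y]\}+\sum_{\mathcal N}\Theta\{\mathcal N\cap[y,\infty)\},$$

where $\mathcal P$ and $\mathcal N$ range over the positive and negative runs. The terms of the first sum are nondecreasing in $y$, and those of the second are nonincreasing. The function $W$ grows at most linearly.

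*Step 1. If $|D(a)|\le z$, then $W(y)\le W(a)+w\{y-T(a)\}$ for all $y$.*

We treat $y\ge a$; the case $y\le a$ is its mirror image. Put $b=T(a)+z\ge a$. On $[a,b]$, we have $T\ge T(a)$, and hence $D\le z$. Thus $W\le W(a)$ on $[a,b]$, and $b\notin B_+$.

For $y>b$, suppose that $q$ positive runs meet $(b,y]$, in sets of diameters $\ell_1,\dots,\ell_q$. If $q=0$, then $W(y)\le W(b)$. Otherwise, as we move from $b$ to $y$, the term of the $i$th run increases by at most $1+H(\ell_i)$. The term of each of the $q-1$ negative runs between them decreases by at least one. Since $\sum_i\ell_i+2z(q-1)\le y-b$, (S.3) gives

$$W(y)-W(b)\le1+\sum_iH(\ell_i)\le1+H(y-b)=w\{y-T(a)\}.$$

*Step 2. For every $y$, there is an $a$ with $|D(a)|\le z$ and*

$$W(a)+H\{T(y)-T(a)\}+1\{|D(y)|>z\}\le W(y).$$

If $|D(y)|\le z$, take $a=y$. If $y$ belongs to a positive run $\mathcal P$, choose an optimal grouping of $\mathcal P\cap(-\infty,y]$. Let $a$ be the left endpoint of its last string. Then $D(a)=z$. No other run meets $[a,y]$, so $W(y)\ge W(a)+1+H(y-a)$. Moreover, $a-z=T(a)\le T(y)<y-z$, so $H\{T(y)-T(a)\}\le H(y-a)$.

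If $y$ belongs to a negative run $\mathcal N$, argue in the same way with the right endpoint of the first string in an optimal grouping of $\mathcal N\cap[y,\infty)$.

*Step 3.* The two steps and (S.2) give, for every $y$,

$$EW\{T(y)+Z\}\le W(y)-1\{|D(y)|>z\}+1-c(z).$$

Integrate with respect to the law of $Y$. Adding an independent standard normal variable to $T(Y)$ reproduces that law, so the terms in $W$ cancel. ∎

### S3. Proof of Theorem 4

We reassign the sorted errors to the original labels so that Gaussian integration by parts applies. The rule below is an instance of the greedy algorithm for transversal matroids (Gale (1968)), but no matroid theory is needed.

**Lemma 4.** *There is a Lipschitz map $Z\mapsto\widetilde D$ on $\mathbb R^k$ such that:*

*(i) $\widetilde D$ is a permutation of $D$;*

*(ii) almost everywhere, the gradient of each $\widetilde D_j$ is a coordinate vector;*

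*(iii) $\sum_j(Z_j-\widetilde D_j)1\{\widetilde D_j>t\}\ge0$ for all $t$.*

*Proof.* Choose a permutation $\pi$ with $Y_{\pi(i)}=Y_{(i)}$, and put $\mathcal L_i=\{\pi(i),\dots,\pi(k)\}$. Given a set $A$ of ranks, visit its elements in decreasing order. Let each $i\in A$ claim the smallest unclaimed label in $\mathcal L_i$. Such a label exists because $|\mathcal L_i|=k-i+1$. Let $\mathcal C(A)$ be the set of claimed labels, so that $|\mathcal C(A)|=|A|$.

If $A\subset A'$, then $\mathcal C(A)\subset\mathcal C(A')$. Indeed, suppose that the inclusion holds before rank $i\in A$ is visited. The label that $i$ claims under $A$ is either already claimed under $A'$, or is the smallest one still available there.

Put $A_t=\{i:D_i>t\}$ and $\widetilde D_j=\sup\{t:j\in\mathcal C(A_t)\}$. Then $\mathcal C(A_t)=\{j:\widetilde D_j>t\}$, and (i) follows by counting. For fixed $\pi$, the map $D\mapsto\widetilde D$ is monotone and commutes with adding a constant. It is therefore Lipschitz.

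Next, $\widetilde D$ does not depend on how ties are broken. If $Y_{(i)}=Y_{(i+1)}$, exchanging $\pi(i)$ and $\pi(i+1)$ changes only $\mathcal L_{i+1}$. This is irrelevant unless $i+1\in A_t$. In that case $i\in A_t$ as well, because $D_i\ge D_{i+1}$. The two ranks then claim the two smallest unclaimed labels of $\mathcal L_i$, whichever order is used.

Thus $\widetilde D$ is continuous across ties, and so is Lipschitz on $\mathbb R^k$. Each $\widetilde D_j$ always equals one of the finitely many functions $Z_l+x_l-x_i$, which gives (ii).

For (iii), write $A=A_t$ and $\mathcal C=\mathcal C(A)$. Rank $i$ claims a label in $\mathcal L_i$, so $\sum_{\mathcal C}Y_j\ge\sum_AY_{(i)}$. We next show that

$$|\mathcal C\cap(p,k]|\le|A\cap(p,k]|\qquad\text{for every integer }p. \tag{S.5}$$

Let $i$ be the smallest rank that claims a label greater than $p$. If there is no such rank, or if $i>p$, then (S.5) is clear. If $i\le p$, then $\mathcal L_i$ contains at least $p-i+1$ labels not exceeding $p$. All of them were claimed by ranks greater than $i$. Hence

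$$|\mathcal C\cap(p,k]|\le|A\cap[i,k]|-(p-i+1)\le|A\cap(p,k]|.$$

Since the $x_j$ are nondecreasing, (S.5) implies $\sum_{\mathcal C}x_j\le\sum_Ax_i$. Therefore $\sum_{\mathcal C}Z_j\ge\sum_AD_i=\sum_{\mathcal C}\widetilde D_j$. ∎

*Proof of Theorem 4.* First suppose that the covariance matrix $\Sigma$ is nonsingular. Let $g$ be nondecreasing, Lipschitz, and piecewise $C^1$. We have $\sum_j\widetilde D_j=\sum_jZ_j$. Integrating (iii) against $\dot g(t)\,dt$ and using (i) gives

$$\sum_iD_ig(D_i)\le\sum_jZ_jg(\widetilde D_j).$$

By Gaussian integration by parts, (ii), and $\Sigma_{jl}\le1$,

$$E\{Z_jg(\widetilde D_j)\}=E\Big\{\dot g(\widetilde D_j)\sum_l\Sigma_{jl}\frac{\partial\widetilde D_j}{\partial Z_l}\Big\}\le E\,\dot g(\widetilde D_j).$$

Summing over $j$ proves (2.1).

Now take $g(t)=\{\Phi(t)-1/2\}/\phi(t)$ on $[-z,z]$, extended by constants. Then $\dot g(t)-tg(t)$ equals one for $|t|<z$, and is at most $-zg(z)$ for $|t|>z$. With $p=k^{-1}\sum_iP(|D_i|\le z)$, (2.1) gives $p\ge zg(z)(1-p)$. This is $p\ge c_0(z)$.

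For singular $\Sigma$, apply the result to $(1-\epsilon)\Sigma+\epsilon I$ and let $\epsilon\to0$. Dominated convergence gives (2.1) for $g\in C^1$, and the portmanteau theorem gives the coverage bound. ∎

### S4. Proofs of the results in Section 2.2

*Proof of Theorem 2.* Take $0<z'<z''<\kappa z$, and a Lipschitz function $\psi$ with

$$1\{|t|>z''\}\le\psi(t)\le1\{|t|>z'\}.$$

By Lemma 1 and dominated convergence in $s$, uniformly over $\mathcal M$,

$$1-\mathrm{AC}_n(m)\le E\int\psi\{(x+G_n)^*-x\}+o(1). \tag{S.6}$$

Replace $x$ and $G_n$ by their averages over $k$ equal cells. The averages of $x$ are nondecreasing, and those of $G_n$ have variances at most $\sup_s\operatorname{var}G_n(s)$. Apply Theorem 4 after rescaling, and let $k\to\infty$ using (S.1). The right side of (S.6) is then at most $1-c_0(z')+o(1)$. Let $z'\uparrow\kappa z$. When the half-width is $zv_n$, the same proof applies with $z$ in place of $\kappa z$. ∎

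*Proof of Theorem 1.* Here $\kappa=1$, $z>1.15$, and $G_n=G(\cdot/h)$. The inequality $c(z)<1-\alpha$ is part of Lemma 2.

**Lower bound.** We use (S.6) with $z'\ge1.14$. The idea is to apply Theorem 3 where $x$ is nearly flat, and Gaussian isoperimetry elsewhere. All estimates are uniform over $\mathcal M$.

Put $b=h\dot x$ and $\theta=Lh^2/v_n\to0$. Because $h^2|\ddot x|\le\theta$ and $\dot x\ge0$,

$$|b(r)-b(s)|\le\theta|r-s|/h,\qquad |b^2(r)-b^2(s)|\le2\theta|x(r)-x(s)|. \tag{S.7}$$

Fix large $M$ and $J$. Let $\delta=J^{-2}$ and $\epsilon_n=\theta J+2(M\theta)^{1/2}$. By Fubini's theorem, some $\delta'\in[\delta,2\delta]$ satisfies

$$\mathrm{Leb}\{|b-\delta'|\le\epsilon_n\}\le2\epsilon_n/\delta\to0 .$$

Cut $[0,1]$ into blocks of length $Jh$, with one shorter block if needed. Let $F$ be the union of the blocks at whose left endpoint $b\le\delta'$. For large $n$, $x$ varies by at most $3/J$ on each such block.

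A superscript $M$ denotes truncation to $[-M,M]$. Let $\zeta=Z^M$ if $U\in F$, and $\zeta=G^M(U/h)$ otherwise, where $U$, $Z$, and $G$ are independent. Conditionally on $G$, put $D'=Q_{x(U)+\zeta}-x$. Coupling block by block in (S.1) gives

$$E\|(x+G_n)^*-x-D'\|_1\le E(|Z|-M)_++6/J+\chi_M(J)+o(1). \tag{S.8}$$

Here $\chi_M(J)$ is the expected $L^1$ distance between the quantile functions of $G^M(JU)$, given $G$, and of $Z^M$. By the ergodic theorem, $\chi_M(J)\to0$ as $J\to\infty$.

We have $|D'|\le M$. For $|t|\le M$, the inequality $D'(s)\le t$ holds if and only if

$$P\{U>s,\ x(U)+\zeta\le x(s)+t\mid G\}\ge P\{U<s,\ x(U)+\zeta>x(s)+t\mid G\}. \tag{S.9}$$

Only values of $U$ in $I_s=\{r:|x(r)-x(s)|\le2M\}$ contribute to either side. By (S.7), $b(s)<\delta'-\epsilon_n$ implies $I_s\subset F$, while $b(s)>\delta'+\epsilon_n$ implies $I_s\cap F=\emptyset$. The remaining points have measure $o(1)$.

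*Points with $b(s)<\delta'-\epsilon_n$.* Let $X$ have the law of $x(U)$ given $U\in F$, and let $p(s)=P(U\le s\mid U\in F)$. By (S.9), for almost every such point,

$$D'(s)=Q_{X+Z^M}\{p(s)\}-Q_X\{p(s)\}.$$

By Theorem 3 and (S.1), these points contribute at most

$$\mathrm{Leb}(F)\{1-c(z')\}+CE(|Z|-M)_+$$

to $\int\psi(D')$, where $C$ is the Lipschitz constant of $\psi$.

*Points with $b(s)>\delta'+\epsilon_n$.* Let $A=3M/\delta$, and discard the points within $Ah$ of the boundary. For $|t|\le A$,

$$|x(s+ht)-x(s)-b(s)t|\le\theta A^2 .$$

Hence $I_s\subset[s-Ah,s+Ah]$ for large $n$. By (S.9), $D'(s)$ is within $\theta A^2$ of the median $\mu$ of the function

$$t\mapsto b(s)t+G^M(s/h+t)$$

under the uniform law on $[-A,A]$. This median is unique, because the function is continuous.

Reversing time about $s/h$ and changing the sign of $G$ preserves its law and changes $\mu$ to $-\mu$. Thus $\mu$ is symmetrically distributed. It is also 1-Lipschitz in the supremum norm of $G$, and hence in the Cameron–Martin norm of $\mathbb B$.

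The Gaussian isoperimetric inequality (Borell (1975)) states that such a functional exceeds its median by more than $t\ge0$ with probability at most $\Phi(-t)$. By Lemma 2,

$$E\psi(\mu)\le2\Phi(-z')<1-c(z').$$

These points therefore contribute at most $\{1-\mathrm{Leb}(F)\}\{1-c(z')\}+o(1)$ in expectation.

Add the two contributions and use (S.8). Letting $n\to\infty$, $J\to\infty$, $M\to\infty$, and $z'\uparrow z$, in that order, gives $\liminf_n\inf_m\mathrm{AC}_n(m)\ge c(z)$.

**Upper bound.** For fixed continuous $x$ and $\varsigma$, the same coupling, applied to all blocks, gives

$$E\|\{x+\varsigma G(\cdot/h)\}^*-Q_{x(U)+\varsigma(U)Z}\|_1\to0. \tag{S.10}$$

Take $z<z'<z_1$, and let $X$ be as in (S.4). Choose a Lipschitz $\psi$ with $1\{|t|\ge z_1\}\le\psi(t)\le1\{|t|>z'\}$. Choose a smooth $x$ on $[0,1]$ with $\dot x>0$ and $\|x-Q_X\|_1\le\epsilon$. Then $v_nx\in\mathcal M$ for large $n$. By Lemma 1, (S.10), (S.1), and (S.4),

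$$\liminf_n\{1-\mathrm{AC}_n(v_nx)\}\ge\int\psi(Q_{x(U)+Z}-x)\ge1-c(z_1)-C\epsilon .$$

Let $\epsilon\to0$, and then $z_1\downarrow z$. ∎

*Proof of Proposition 1.* We may assume that $\epsilon<1$. With $r=|2s-1|$, define $q(s)=1-r/\epsilon$ for $r\le\epsilon$, and $q(s)=(r-\epsilon)/(1-\epsilon)$ otherwise. Then $q$ is continuous, $q(U)$ is uniform, and $q(s)<r$ outside a set of measure $\epsilon$.

Take $\sigma(s)=e^{\lambda\{q(s)-1\}}$, and let $\eta_i$ be $\sigma$ times a standard normal variable. Then $\varsigma=\sigma$. By Lemma 1 and (S.10),

$$\limsup_n\mathrm{AC}_n(0)\le\mathrm{Leb}\{s:|Q_{\sigma(U)Z}(s)|\le2z\sigma(s)\}.$$

By symmetry, $|Q_{\sigma(U)Z}(s)|$ is the $r$th quantile of $\sigma(U)|Z|$. As $\lambda\to\infty$, we have $\lambda^{-1}\log\{\sigma(U)|Z|\}\to q(U)-1$. Therefore, for $0<r<1$,

$$\lambda^{-1}\log\{|Q_{\sigma(U)Z}(s)|/\sigma(s)\}\to r-q(s).$$

The measure above is thus at most $2\epsilon$ for large $\lambda$. ∎
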